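\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lem}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\av}[1]{\left\langle#1\right\rangle}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\trace}{Tr}
\DeclareMathOperator{\dist}{dist}

\begin{document}
\title{On Nonconvergent Wolfe Runs of the LBFGS Algorithm\\
for Gaussian Phase Retrieval}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the least-squares recovery of a real or complex signal $x$ of
length $n$ from $m$ intensities $y_r=|a_r^*x|^2$, where the $a_r$ are complex
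Gaussian vectors. Li and Zhou found LBFGS with two stored pairs to be the most
efficient of the methods they tested, and left its convergence open. We show
that the Wolfe conditions do not guarantee convergence, however many
measurements are taken. Let $n$ be large and $m\ge Cn$. With probability at
least $1-C/m$, there is a nonempty open set of initial points from each of
which some sequence of Wolfe steps makes LBFGS accumulate at exactly two
points. Neither point is stationary, and every iterate has relative error at
least $1/4$. This holds for every even memory $M$ and every sufficient decrease
constant $c_1<1/(50M^2)$, which covers the usual $c_1=10^{-4}$ for
$M=2,4,\ldots,14$. The steps are selected among those allowed by the standard
(weak) Wolfe conditions, and the open set may be small.
\end{abstract}

\section{Introduction}

In diffraction imaging a detector records the intensity of a wave and loses
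its phase. The generalized phase retrieval problem models this situation: a
signal $x\in\F^n$, with $\F=\R$ or $\C$, has to be found from
\begin{equation}\label{eq:data}
 y_r=|a_r^*x|^2,\qquad r=1,\ldots,m,
\end{equation}
for known vectors $a_r\in\C^n$. Since the work of Cand\`es, Li and
Soltanolkotabi~\cite{CLS}, a standard approach has been to minimize
\begin{equation}\label{eq:f}
 f(z)=\frac1{4m}\sum_{r=1}^m\bigl(|a_r^*z|^2-y_r\bigr)^2,\qquad z\in\F^n .
\end{equation}

For Gaussian sampling vectors this nonconvex function is well understood. Sun,
Qu and Wright~\cite{SQW} proved that, with high probability, all its
second-order stationary points are solutions when $m\ge Cn\log^3n$. The
requirement was lowered to $m\ge Cn\log n$ in~\cite{CHLW}; see
\cite[Theorem~1]{McRae} for a version covering real and complex signals. In
the real Gaussian model, randomly initialized gradient descent converges
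rapidly under polylogarithmic oversampling~\cite{CCFM}.

Quasi-Newton methods are often faster in practice. Li and Zhou~\cite{LZ}
studied gradient descent for \eqref{eq:f} and compared several line search
methods based on the Wolfe conditions. The limited-memory BFGS method (LBFGS),
with two stored pairs, needed about one sixth of the Fourier transforms used by
steepest descent. They left open whether a global convergence theory extends
to it. On smooth strongly convex functions LBFGS converges for every choice of
Wolfe steps~\cite{LN}, and the favorable landscape of $f$ suggests that the
same might hold here when $m$ is large.

For general nonconvex functions it does not. Powell~\cite{Powell},
Dai~\cite{Dai02,Dai13} and Mascarenhas~\cite{M04,M14} constructed functions on
which BFGS cycles near nonstationary points, and Diao~\cite{Diao} recently
treated BFGS-type methods with arbitrary strong Wolfe constants. Several of
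these examples meet stricter line search requirements than ours. Their
objective, however, is built to fit a prescribed sequence of iterates. The
polynomial in~\cite{Dai13}, for instance, has degree $38$ and unbounded level
sets. Asl and Overton~\cite{AO} showed that LBFGS with one stored pair fails on
a simple convex function, but that function is nonsmooth. None of these results
decides the question for \eqref{eq:f}, which is a given random quartic.

In this paper we answer the question in the negative for the Gaussian model.
For large $n$ and every $m\ge Cn$, with high probability, there is an open set
of initial points from which suitably chosen Wolfe steps drive LBFGS into a
cycle between two nonstationary points. The memory $M$ must be even and the
sufficient decrease constant must be below $1/(50M^2)$; the parameters
of~\cite{LZ} meet both conditions. The run starts with an empty memory and uses
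the usual scaling. Thus a convergence theorem for LBFGS with arbitrary Wolfe
steps is false even if one excludes a null set of initial points, and more
measurements do not repair it.

From the earlier counterexamples we take the idea of a cycle that is approached
through geometrically shrinking transversal moves. The new ingredients are a
two-point cycle which LBFGS can enter from the vicinity of a saddle point, and
a topological argument showing that \eqref{eq:f} contains the configuration
which this cycle needs.

Section~\ref{sec:alg} fixes the notation and the algorithm.
Section~\ref{sec:results} states the results, Section~\ref{sec:example} gives
a small explicit example, and Section~\ref{sec:concl} discusses what remains
open. All proofs are in the Appendix.

\section{The Cost Function and the LBFGS Algorithm}\label{sec:alg}

\subsection{Gradient and Hessian}

We regard $\F^n$ as a real Euclidean space with $u\cdot v=\re(u^*v)$.
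Gradients, Hessians, subspaces and dimensions refer to this structure. The map
$\Pi:\C^n\to\F^n$ is the identity if $\F=\C$ and the real part if $\F=\R$.
Angle brackets denote the average over $r=1,\ldots,m$, with the index
suppressed. We normalize $\norm x=1$ and write
$\chi=\{cx:c\in\F,\ |c|=1\}$ for the solution set.

Fix $z$, let $e\in\F^n$, and put $\zeta_r=a_r^*z$ and $b_r=a_r^*e$. Then
$\nabla f(z)=\Pi\av{(|\zeta|^2-y)\zeta a}$ and
\begin{equation}\label{eq:expand}
 \nabla f(z+e)=\nabla f(z)+He+Q(e)+T(e),
\end{equation}
where $H=\nabla^2f(z)$ and
\[
 Q(e)=\Pi\av{\bigl(2\re(\bar\zeta b)b+|b|^2\zeta\bigr)a},\qquad
 T(e)=\Pi\av{|b|^2b\,a}.
\]
We shall use the identities
\begin{align}
 e\cdot He&=\av{(2|\zeta|^2-y)|b|^2+\re(\bar\zeta^2b^2)},\label{eq:H}\\
 z\cdot Q(e)&=\av{2(\re\bar\zeta b)^2+|\zeta|^2|b|^2}
   =e\cdot He+\av{y|b|^2}.\label{eq:Qz}
\end{align}

\subsection{Algorithm: Two-Loop Recursion and Wolfe Conditions}

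For iterates $z_k$, write
\[
 g_k=\nabla f(z_k),\quad s_k=z_{k+1}-z_k,\quad q_k=g_{k+1}-g_k,\quad
 \sigma_k=s_k\cdot q_k .
\]
LBFGS with memory $M$ takes its first step along $-g_0$. For $k\ge1$ it sets
$\ell=\max(0,k-M)$ and computes
\begin{align}
 h_k&=g_k,& t_i&=\frac{s_i\cdot h_{i+1}}{\sigma_i},\quad
   h_i=h_{i+1}-t_iq_i &&(i=k-1,\ldots,\ell),\label{eq:loop1}\\
 p_\ell&=\frac{\sigma_{k-1}}{\norm{q_{k-1}}^2}\,h_\ell,&
 p_{i+1}&=p_i+\Bigl(t_i-\frac{q_i\cdot p_i}{\sigma_i}\Bigr)s_i
   &&(i=\ell,\ldots,k-1).\label{eq:loop2}
\end{align}
It then takes $s_k=-\alpha_kp_k$ with $\alpha_k>0$. The quantities
$h_i,t_i,p_i$ are recomputed at each iteration. This is the two-loop recursion
with the Shanno--Phua scaling~\cite{NW}, as in \cite[Algorithm~1]{LZ}.

Given $0<c_1<c_2<1$, a \emph{Wolfe run} is an infinite sequence generated in
this way in which every step satisfies
\begin{equation}\label{eq:wolfe}
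 f(z_{k+1})\le f(z_k)+c_1\,s_k\cdot g_k,\qquad
 s_k\cdot g_{k+1}\ge c_2\,s_k\cdot g_k .
\end{equation}
The parameters in~\cite{LZ} are $M=2$, $c_1=10^{-4}$ and $c_2=0.9$. That paper
uses the cost $2f$ together with the gradient $g_k$, so \eqref{eq:wolfe}
implies the conditions imposed there.

\section{Theoretical Results}\label{sec:results}

\subsection{Cycling in a Balanced Double Well}

In this subsection $f$ is any $C^2$ function on a Euclidean space.

\begin{definition}\label{def:well}
Let $\nabla f(z)=0$, $H=\nabla^2f(z)$ and $\omega>0$. The pair $(z,v)$ is a
\emph{balanced double well of ratio $\omega$} if
\begin{enumerate}
\item[(a)] $f(z+v)=f(z-v)<f(z)$, \ $v\cdot\nabla f(z\pm v)=0$, and
 $v\cdot\nabla^2f(z\pm v)v>0$;
\item[(b)] $\nabla f(z\pm v)=N\pm Y/2$, where $Y\ne0$, $N\cdot Y=0$ and
 $\norm N^2=\omega\norm Y^2$;
\item[(c)] $v$ lies in the range of $H$, and $N$ is not orthogonal to that
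 range.
\end{enumerate}
\end{definition}

The points $z\pm v$ are minimizers along the line joining them, but they are
not stationary. We shall make LBFGS jump back and forth between them. The next
lemma is an exact form of the two-loop recursion suited to steps that nearly
reverse each other.

\begin{lem}\label{lem:loop}
Fix $k\ge1$. Suppose that $\sigma_\ell,\ldots,\sigma_{k-1}>0$, and that for
$\ell<j<k$ the step $s_j$ is a nonzero multiple of
$\sigma_{j-1}W_j-s_{j-1}$ for some vector $W_j$. Then
\begin{equation}\label{eq:t}
 t_i=W_{i+1}\cdot h_{i+1}\qquad(\ell\le i\le k-2).
\end{equation}
Moreover, put $\rho_i=\sigma_i/\sigma_{k-1}$ and define $u_i,B_i$ for
$\ell\le i\le k-1$ by
\begin{equation}\label{eq:u}
 u_\ell=\frac{h_\ell}{\norm{q_{k-1}}^2},\qquad B_i=\rho_it_i-q_i\cdot u_i,
 \qquad u_{i+1}=u_i+B_iW_{i+1}.
\end{equation}
If $B_{k-1}>0$, the direction $-p_k$ is a positive multiple of
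$\sigma_{k-1}W_k-s_{k-1}$, where $W_k=-u_{k-1}/B_{k-1}$.
\end{lem}

\begin{theorem}[Two-Point Cycle]\label{thm:cycle}
Let $M\ge2$ be even, and let $(z,v)$ be a balanced double well of ratio
$\omega\le1/(100M^2)$. Let $0<c_1<2\omega$ and $c_1<c_2<1$. For every
$\varepsilon>0$ there is a nonempty open set of points $z_0$, all within
$\varepsilon$ of $z$, from each of which LBFGS with memory $M$ has a Wolfe run
such that
\[
 \norm{z_{2k-1}-(z+v)}<\varepsilon,\qquad\norm{z_{2k}-(z-v)}<\varepsilon
 \qquad(k\ge1),
\]
and both of these subsequences converge. In particular, for small
$\varepsilon$ the run has exactly two accumulation points, and neither is
stationary.
\end{theorem}

\begin{remark}
The mechanism is as follows. The direction $-N$ is a descent direction at both
wells. The gradient differences are close to $\pm Y$, which is orthogonal to
$N$, so progress along $-N$ is governed by the scaling factor
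$\sigma_{k-1}/\norm{q_{k-1}}^2$. For even $M$ the steps can be chosen so that
this factor decays geometrically. The total progress is then finite and as
small as we wish.
\end{remark}

\subsection{Nonconvergence in the Gaussian Model}

We return to the cost \eqref{eq:f}. A stationary point $z\ne0$ is called
\emph{nondegenerate} if the kernel of its Hessian is $\{0\}$ for $\F=\R$, or
the phase direction $\R\,iz$ for $\F=\C$. For $e\ne0$ with $e\cdot He\le0$,
define
\begin{equation}\label{eq:RS}
 R(e)=\Bigl(\frac{-e\cdot He}{\av{|a^*e|^4}}\Bigr)^{1/2},\qquad
 S(e)=He+R(e)^2\,T(e).
\end{equation}
The first lemma holds for arbitrary sampling vectors.

\begin{lem}\label{lem:borsuk}
Let $z$ be a nondegenerate stationary point such that
\begin{equation}\label{eq:pos}
 \av{|a^*z|^2|a^*e|^2}>0\qquad\text{for all }e\in\F^n\setminus\{0\}.
\end{equation}
Let $V_-$ and $V_+$ be three-dimensional subspaces of the negative and the
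positive spectral subspace of $H$. Suppose that $\omega>0$ satisfies
\begin{equation}\label{eq:cond}
 R(u)^2\norm{Q(u)}^2>4\omega\norm{S(u)}^2
 \qquad\text{for all unit vectors }u\in V_- .
\end{equation}
Then there are a unit vector $u\in V_-$ and a vector $u'\in V_+$ such that,
with $e=u+u'$, the pair $(z,R(e)e)$ is a balanced double well of ratio
$\omega$.
\end{lem}

In the \emph{Gaussian model}, $x$ is fixed and the $a_r$ are independent with
law $\mathcal N(0,I/2)+i\mathcal N(0,I/2)$, for either choice of $\F$.

\begin{lem}\label{lem:morse}
In the Gaussian model let $n\ge2$ and $m>4n$. Almost surely $f$ has a
nondegenerate stationary point $z$ which satisfies \eqref{eq:pos} and whose
Hessian has at least $n/3$ negative and at least $n/3$ positive eigenvalues.
\end{lem}

\begin{lem}\label{lem:conc}
For each $\eta\in(0,1/100)$ there is a constant $C_\eta$ such that, if
$n\ge C_\eta$ and $m\ge C_\eta n$, the following hold in the Gaussian model
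with probability at least $1-C_\eta/m$.
\begin{enumerate}
\item[(i)] $|\av{|a^*e|^2}-1|\le\eta$ and $\av{y|a^*e|^2}\ge1/4$ for all unit
 vectors $e\in\C^n$.
\item[(ii)] $\av y\le1+\eta$, \ $\av{y^2}\le3$, and $\av{\norm a^6}\le2n^3$.
\item[(iii)] For every orthonormal family $e_1,\ldots,e_d$ in $\F^n$ with
 $d\ge n/3$,
\[
 \av{\Bigl(\frac1d\sum_{j}|a^*e_j|^2-1\Bigr)^2
   +\Bigl|\frac1d\sum_{j}(a^*e_j)^2\Bigr|^2}\le\eta^2 .
\]
\end{enumerate}
\end{lem}

\begin{theorem}[Nonconvergence]\label{thm:main}
There is an absolute constant $C$ with the following property. Let $\F=\R$ or
$\C$, $n\ge C$ and $m\ge Cn$. In the Gaussian model, with probability at least
$1-C/m$, the following holds for every even $M\ge2$ and all
\[
 0<c_1<\frac1{50M^2},\qquad c_1<c_2<1 .
\]
There is a nonempty open subset of $\F^n$ from each point of which LBFGS with
memory $M$ has a Wolfe run for \eqref{eq:f} with exactly two accumulation
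points, and with
\[
 \inf_{k\ge0}\norm{\nabla f(z_k)}>0,\qquad
 \inf_{k\ge0}\dist(z_k,\chi)\ge\frac14\norm x .
\]
\end{theorem}

If $c_1$ may depend on the sampling vectors, no concentration is needed.

\begin{cor}\label{cor:any}
Suppose that \eqref{eq:f}, with arbitrary sampling vectors, has a
nondegenerate stationary point which satisfies \eqref{eq:pos} and whose
Hessian has at least three eigenvalues of each sign. Then for every even
$M\ge2$, all sufficiently small $c_1>0$ and all $c_2\in(c_1,1)$, there is a
nonempty open set of initial points admitting Wolfe runs with exactly two
accumulation points, neither of them stationary. In the Gaussian model this
applies almost surely whenever $n\ge9$ and $m>4n$.
\end{cor}

\begin{remark}
\begin{enumerate}
\item Theorem~\ref{thm:main} includes the range $m\ge Cn\log n$, where with
 high probability $f$ has no spurious local minimizers~\cite{McRae}. Also,
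 steepest descent with arbitrary Wolfe steps has $\nabla f(z_k)\to0$ on the
 same function, by Zoutendijk's theorem \cite[Theorem~3.2]{NW}. The failure is
 therefore due to the LBFGS direction.
\item A random initial point with an everywhere positive density falls in the
 open set with positive probability. We give no lower bound on this
 probability.
\item A remark in~\cite{LZ} asserts that $f$ has no saddle points with high
 probability. The estimate behind it concerns one point chosen independently
 of the data, and Lemma~\ref{lem:morse} shows that saddle points do exist. We
 use no theorem of~\cite{LZ}.
\end{enumerate}
\end{remark}

\section{An Explicit Example}\label{sec:example}

Definition~\ref{def:well} can be checked by hand on a small function that is
not of the form \eqref{eq:f}. Consider the coercive quartic
\[
 \varphi(\xi_1,\xi_2,\xi_3)=\tfrac14(\xi_1^2-1)^2+\xi_1\xi_2
   +\tfrac1{10}\xi_1^2\xi_3+\xi_2^4+\xi_3^2 .
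\]
The origin is stationary and has an invertible Hessian. Along $v=(1,0,0)$ the
function is $(\xi_1^2-1)^2/4$, and $\nabla\varphi(\pm v)=(0,\pm1,1/10)$. Hence
$(0,v)$ is a balanced double well with $Y=(0,2,0)$, $N=(0,0,1/10)$ and
$\omega=1/400$. By Theorem~\ref{thm:cycle}, for $M=2$ and any $c_1<1/200$ an
open set of initial points admits Wolfe runs with
$\norm{\nabla\varphi(z_k)}>1$ for all $k\ge1$.

\section{Conclusion and Discussion}\label{sec:concl}

For Gaussian phase retrieval, a landscape without spurious local minimizers and
an unlimited number of measurements do not make every Wolfe run of LBFGS
converge. For even memory and $c_1<1/(50M^2)$, a convergence theorem has to
restrict the line search further, exclude an open set of initial points, or
modify the update, as is done for example in~\cite{Mannel}.

Our runs use long steps, with $\alpha_k$ close to $2$ for $k\ge1$. We do not
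claim that a particular line search routine selects them, or that they satisfy
the strong Wolfe conditions. The result is thus compatible with the good
performance reported in~\cite{LZ}. We leave open the cases of odd memory, of
full BFGS and of nonlinear conjugate gradient methods. For coded diffraction
patterns, Corollary~\ref{cor:any} reduces the question for small $c_1$ to the
existence of a suitable saddle point, which we have not proved.

\appendix

\subsection{Lemmas and Proofs}

\begin{proof}[Proof of Lemma~\ref{lem:loop}]
By \eqref{eq:loop1}, $s_j\cdot h_j=0$ for $\ell\le j\le k-1$. Taking $j=i+1$
gives $(\sigma_iW_{i+1}-s_i)\cdot h_{i+1}=0$, which is \eqref{eq:t}. Next we
claim that
\[
 p_{i+1}=\sigma_{k-1}\bigl(u_i+B_is_i/\sigma_i\bigr)\qquad(\ell\le i\le k-1).
\]
The vector $p_i-\sigma_{k-1}u_i$ is a multiple of $s_i$. For $i=\ell$ it is
zero. For $i>\ell$ this follows from the claim for $i-1$, because
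$s_{i-1}/\sigma_{i-1}-W_i$ is a multiple of $s_i$. Hence
$p_{i+1}-\sigma_{k-1}u_i$ is also a multiple of $s_i$. The coefficient is fixed
by $q_i\cdot p_{i+1}=t_i\sigma_i$, which follows from \eqref{eq:loop2}, and
this proves the claim. For $i=k-1$ we get
$-p_k=B_{k-1}(\sigma_{k-1}W_k-s_{k-1})$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:borsuk}]
Choose a linear map $J:V_-\to V_+$ with $Ju\cdot HJu=-u\cdot Hu$. For a unit
vector $u\in V_-$ and $\xi\in[0,1]$, let $e=u+\xi Ju$. Then
$e\cdot He=(1-\xi^2)\,u\cdot Hu\le0$. The function
\[
 \Phi(u,\xi)=R(e)^2\norm{Q(e)}^2-4\omega\norm{S(e)}^2
\]
is continuous and even in $u$. It is positive at $\xi=0$ by \eqref{eq:cond}. It
is negative at $\xi=1$, where $R(e)=0$ and $S(e)=He\ne0$. Therefore
\[
 \Omega=\{w\in V_-:\norm w\le1\}\cup
 \{(1+\xi)u:\norm u=1,\ 0\le\xi\le1,\ \Phi(u,\xi)>0\}
\]
is a bounded, open, symmetric neighborhood of $0$ in $V_-$. Its boundary
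points have the form $(1+\xi)u$ with $0<\xi<1$ and $\Phi(u,\xi)=0$.

The Borsuk--Ulam theorem says that a continuous odd map from the boundary of
such a set in $\R^3$ to $\R^2$ has a zero \cite[Section~4]{Deimling}. Since $Q$
is even and $S$ is odd, it applies to
$(1+\xi)u\mapsto\bigl(e\cdot Q(e),\,Q(e)\cdot S(e)\bigr)$. We obtain a vector
$e$ with $R=R(e)>0$ and
\[
 e\cdot Q(e)=0,\qquad Q(e)\cdot S(e)=0,\qquad
 R^2\norm{Q(e)}^2=4\omega\norm{S(e)}^2 .
\]
Put $v=Re$. By \eqref{eq:expand},
\[
 f(z+\lambda e)=f(z)+\tfrac14\av{|a^*e|^4}\bigl((\lambda^2-R^2)^2-R^4\bigr),
 \qquad \nabla f(z\pm v)=R^2Q(e)\pm R\,S(e).
\]
The first formula gives (a). Set $N=R^2Q(e)$ and $Y=2R\,S(e)$. By
\eqref{eq:Qz} and \eqref{eq:pos} we have $N\cdot z>0$. So $N\ne0$, hence
$Y\ne0$, and (b) holds. Finally $v\in V_-+V_+$ lies in the range of $H$, and so
does $z$, which is orthogonal to the kernel. This gives (c).
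\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:morse}]
Let $z\ne0$ and $e\in\F^n\setminus\R\,iz$. Then $ze^*+ez^*\ne0$, so
\[
 P_1(a)=\re\bigl(\overline{a^*z}\,a^*e\bigr)
\]
is a nonzero real polynomial on $\C^n=\R^{2n}$. If also $z\notin\chi$, then
$P_2(a)=(|a^*z|^2-|a^*x|^2)P_1(a)$ is nonzero as well. For either polynomial,
the tuples $(z,e,a_1,\ldots,a_m)$ for which it vanishes at every $a_r$ form a
semialgebraic set of dimension at most $4n+m(2n-1)<2nm$. Projection does not
increase dimension~\cite{BCR}. So almost surely there is no such pair $(z,e)$
for either polynomial. This event depends only on the directions
$a_r/\norm{a_r}$, and we condition on them.

We can write $f=\sum_rw_rf_r$, where $f_r$ depends only on the direction of
$a_r$ and the weights $w_r=\norm{a_r}^4$ have a joint density. The derivative
of $f_r$ at $z$ along $e$ is a positive multiple of $P_2(a_r)$. Hence the
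differentials $df_r$ span the cotangent space at every point of the manifold
obtained from $\F^n\setminus(\chi\cup\{0\})$ by dividing out the scalars of
modulus one. The family $\sum_rw_r\,df_r$ is thus transverse to the zero
section. By the parametric transversality theorem~\cite{Hirsch}, for almost
every $w$ all critical points of $f$ on this manifold are nondegenerate. At
$z\in\chi$ we have $e\cdot He=2\av{P_1(a)^2}>0$ for $e\notin\R\,iz$. So almost
surely every nonzero stationary point is nondegenerate.

Almost surely any $n$ of the $a_r$ are linearly independent over $\C$. Then a
nonzero vector is annihilated by at most $n-1$ of the $a_r^*$, and
\eqref{eq:pos} holds for every $z\ne0$. In particular, for a unit vector $u$,
both averages involving $u$ in
\[
 f(\lambda u)=\tfrac14\av{y^2}-\tfrac12\lambda^2\av{y|a^*u|^2}
   +\tfrac14\lambda^4\av{|a^*u|^4}
\]
are positive. Each open ray from the origin thus carries exactly one critical
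point of the restriction of $f$, a nondegenerate minimum. These minima form a
smooth hypersurface $\Sigma$. Its quotient by the scalars of modulus one is the
projective space $\F P^{n-1}$, and the critical points of $f|_\Sigma$ are the
nonzero stationary points of $f$. At such a point $z\cdot Hz>0$, and
differentiating $z\cdot\nabla f(z)=0$ shows that the tangent space of $\Sigma$
is $\{e:e\cdot Hz=0\}$. So $f$ induces a Morse function on $\F P^{n-1}$ whose
index at $z$ is the number of negative eigenvalues of $H$.

By the Morse inequalities~\cite{Milnor}, the number of critical points of index
$j$ is at least the $j$th Betti number mod $2$. For $\F=\R$ this yields a
stationary point of index $\lfloor n/2\rfloor$, with $\lceil n/2\rceil$
positive eigenvalues. For $\F=\C$ it yields one of index
$2\lfloor n/2\rfloor$, with $2n-1-2\lfloor n/2\rfloor$ positive eigenvalues.
All these numbers are at least $n/3$.
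\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:conc}]
We use standard covariance estimation~\cite{Vershynin}. For $m\ge C_\eta n$
independent copies of a vector in $\R^n$ or $\R^{2n}$ with bounded
sub-Gaussian norm, the sample second moment matrix differs from its mean, in
operator norm, by $O(\sqrt{n/m})$ in expectation and by at most $\eta/2$ with
probability at least $1-2e^{-m/C_\eta}$. Apply this to $a$ and to
$\mathbf 1_{\{y\ge1\}}a$. Since
$\E[\mathbf 1_{\{y\ge1\}}|a^*e|^2]\ge\exp(-1)$ for unit $e$, we get (i). Part
(ii) follows from Chebyshev's inequality, because $\E y=1$, $\E y^2=2$,
$\E\norm a^6=n(n+1)(n+2)$ and $\E\norm a^{12}=O(n^6)$.

For (iii), write $a^*e=a'\cdot e+i\,a''\cdot e$ with $a'=\Pi a$ and
$a''=\Pi(ia)$. Let $P$ be the orthogonal projection onto the span of the $e_j$.
The expression in (iii) is the sum of three terms $\av{X(P)^2}$, where
$X_r(P)=\trace(Z_rP)/d$ and $Z$ is one of the real symmetric matrices
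\[
 a'a'^T+a''a''^T-I,\qquad a'a'^T-a''a''^T,\qquad a'a''^T+a''a'^T .
\]
Each $Z$ is a fixed linear combination of the centered outer products of the
Gaussian vectors $a'$, $a''$ and $a'+a''$. Hence
$\E\norm{\av Z}=O(\sqrt{n/m})$. Also $X_r(P)$ is a centered Gaussian quadratic
form of variance $O(1/d)$.

Let $\Gamma=\sup_P\av{|X(P)|}$, over all projections of rank at least $n/3$,
and let $\epsilon_r$ be independent random signs. The symmetrization and
contraction inequalities~\cite{BLM} give
\[
 \E\Gamma\le O(n^{-1/2})+2\,\E\sup_P\av{\epsilon X(P)}
 \le O(n^{-1/2})+2\,\E\norm{\av{\epsilon Z}}
 \le O(n^{-1/2})+4\,\E\norm{\av Z}.
\]
For all $P$ we have $|X_r(P)|\le\Lambda_r:=1+6\norm{a_r}^2/n$, so the
Efron--Stein inequality~\cite{BLM} gives $\operatorname{Var}\Gamma=O(1/m)$.
Thus, if $C_\eta$ is large, $\Gamma$ is below any prescribed positive constant
with probability $1-O_\eta(1/m)$. On the event (ii),
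$\av{X(P)^2}\le(\Gamma\av{\Lambda^3})^{1/2}=O(\Gamma^{1/2})$, and (iii)
follows.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:cycle}}

\begin{proof}
Multiplying $f$ by a positive constant does not change the set of Wolfe runs.
We may therefore assume $\norm Y=1$ and $\norm N^2=\omega$. Put
$P_k=z-(-1)^kv$ and $Y_k=(-1)^kY$, so that
\begin{equation}\label{eq:gP}
 \nabla f(P_k)=N+\tfrac12Y_{k-1},\qquad \nabla f(P_{k-1})=N-\tfrac12Y_{k-1}.
\end{equation}
The construction has a small parameter $\tau>0$. The symbols $O(\cdot)$ and
$o(1)$ refer to $\tau\to0$. They may depend on $f,z,v,M,\omega$, but they are
uniform in the iteration index, the initial point and the step parameters. We
often use $M^2\omega\le1/100$ and $\omega\le1/400$.

\smallskip\noindent\emph{Step 1: the initial set and the first step.}
By (c) there is a vector $w$ in the range of $H$ with $N\cdot w=2\omega$. Let
$e=v+\tau w$. We take $z_0$ in the open set defined by
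\[
 \norm{z_0-z}<\tau^2,\qquad g_0\ne0,\qquad
 \Bigl\lVert\frac{g_0}{\norm{g_0}}+\frac e{\norm e}\Bigr\rVert<\tau^2 .
\]
This set is nonempty: if $He'=e$, then
$\nabla f(z-\delta e')/\delta\to-e$ as $\delta\to0^+$.

We have $g_0=O(\tau^2)$ and $d_0:=-\norm e\,g_0/\norm{g_0}=e+O(\tau^2)$. By (a),
the function $\psi(\lambda)=f(z_0+\lambda d_0)$ has $\psi'(1)=O(\tau)$, and
$\psi''$ is bounded below by a positive constant on a fixed interval around
$1$. Choose $\lambda=1+O(\tau)$ with $\psi'(\lambda)=\tau$, and let
$s_0=\lambda d_0$. Then
\[
 s_0\cdot g_0=O(\tau^2),\qquad s_0\cdot g_1=\tau+O(\tau^2),\qquad
 \sigma_0=\tau+O(\tau^2).
\]
The decrease $f(z_0)-f(z_1)$ tends to $f(z)-f(z+v)>0$, so this step satisfies
\eqref{eq:wolfe}.

At $k=1$ we get $t_0=1+O(\tau)$ and $h_0=(1-t_0)g_1+t_0g_0=O(\tau)$, while
$\norm{q_0}$ is bounded away from zero. In Lemma~\ref{lem:loop}, therefore,
$B_0=1+O(\tau)$ and $W_1=O(\tau)$. The search direction at $z_1$ is a positive
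multiple of
\[
 d_1:=2(\sigma_0W_1-s_0)=-2s_0+O(\tau^2).
\]
For $j\ge1$, once $d_j$ is defined, we write
\[
 G_j=-g_j\cdot d_j,\qquad D_j=f(z_j)-f(z_j+d_j).
\]
Up to $O(\tau^2)$, the points $z_1$ and $z_1+d_1$ equal $z+\lambda e$ and
$z-\lambda e$. By (a) and (b),
$f(z\pm\lambda e)=f(z\pm v)\pm\tau(N\pm Y/2)\cdot w+O(\tau^2)$. Hence
\begin{equation}\label{eq:start}
 G_1=2\tau+O(\tau^2),\qquad D_1=4\omega\tau+O(\tau^2)=(2\omega+o(1))G_1 .
\end{equation}

\smallskip\noindent\emph{Step 2: the induction hypothesis.}
For each $j\ge2$ we shall obtain $z_j$ from the line search of Step~3, with a
parameter $\theta_j$ satisfying $|\theta_j-\frac12|\le3\omega$. We shall
arrange that the search direction at $z_j$ is a positive multiple of
$d_j=\sigma_{j-1}W_j-s_{j-1}$ and that, with
\[
 K_j=-N\cdot W_j,\qquad L_j=Y_{j-1}\cdot W_j,
\]
the following hold:
\begin{gather}
 \norm{z_j-P_j}\le\sqrt\tau,\qquad D_j=2\omega G_j,\label{eq:I1}\\
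 \norm{W_j}\le1,\qquad|K_j-2\omega|\le\frac\omega{3M},\qquad
   |L_j|\le\frac\omega M,\label{eq:I2}\\
 \Bigl|\frac{G_j}{G_{j-1}}-1\Bigr|\le12\omega,\qquad
   G_j\le(1-\omega)G_{j-1}\ \text{ if }j>M.\label{eq:I3}
\end{gather}
Fix $k\ge2$ and assume this has been done for $2\le j\le k-1$. By
\eqref{eq:start} and \eqref{eq:I3}, the numbers $G_j$ are positive and
$\sum_{j<k}G_j=O(\tau)$.

\smallskip\noindent\emph{Step 3: the line search.}
Let $\psi(\lambda)=f(z_{k-1}+\lambda d_{k-1})$, so $\psi'(0)=-G_{k-1}$. We have
$z_{k-1}+d_{k-1}=P_k+o(1)$ and $d_{k-1}=\pm2v+o(1)$. By (a), $\psi''$ is bounded
below by a positive constant on a fixed interval $I\subset[\frac12,2]$ around
$1$. Moreover $\psi'(1)=O(G_{k-1})$. For $k=2$ this follows from Step~1. For
$k\ge3$ it follows from
\[
 z_{k-1}+d_{k-1}=z_{k-2}+\sigma_{k-2}W_{k-1},\qquad
 \psi'(1)=-s_{k-2}\cdot g_{k-2}+O(\sigma_{k-2}),
\]
since the preceding line search and \eqref{eq:I3} bound both
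$|s_{k-2}\cdot g_{k-2}|$ and $\sigma_{k-2}$ by $5G_{k-1}$.

Consequently, for each $\theta$ with $|\theta-\frac12|\le3\omega$, there is a
unique $\lambda\in I$ with $\psi'(\lambda)=\theta G_{k-1}/(1-\theta)$. It is
continuous in $\theta$, and $\lambda=1+O(G_{k-1})$. Put
$s_{k-1}=\lambda d_{k-1}$. Then
\begin{equation}\label{eq:ls}
 \sigma_{k-1}=\frac{\lambda G_{k-1}}{1-\theta},\qquad
 s_{k-1}\cdot g_k=\theta\sigma_{k-1},\qquad
 f(z_{k-1})-f(z_k)=D_{k-1}+O(G_{k-1}^2).
\end{equation}
Since $D_{k-1}=(2\omega+o(1))G_{k-1}$, $c_1<2\omega$ and $\theta>0$, the step
satisfies \eqref{eq:wolfe}. Also $z_1=P_1+O(\tau)$, $z_2=P_2+O(\tau)$ and
\begin{equation}\label{eq:drift}
 z_j-z_{j-2}=O(G_{j-1})\qquad(3\le j\le k).
\end{equation}
Summing gives $z_k=P_k+O(\tau)$, which proves the first part of \eqref{eq:I1}
for $j=k$.

\smallskip\noindent\emph{Step 4: the next direction.}
We take
\[
 \theta=\tfrac12-\omega-\xi,\qquad|\xi|\le2\omega,
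\]
and estimate the recursion of Lemma~\ref{lem:loop} at $z_k$ for all such $\xi$.
For $\max(1,k-M)\le i\le k-1$, relations \eqref{eq:I3} and \eqref{eq:ls} give
\[
 0<\rho_i\le(1+o(1))\,\frac{1+6\omega}{1-6\omega}\,(1-12\omega)^{-(M-1)}
 \le\frac{1+o(1)}{1-12M\omega}\le1.07 .
\]
If $k\le M$, the pair $(s_0,q_0)$ is still stored. In that case
$\rho_0=O(1)$ and $W_1=O(\tau)$, so $t_0=O(\tau)$, $B_0=O(1)$ and
$u_1=h_1/\norm{q_{k-1}}^2+O(\tau)$. Up to $o(1)$ we may thus omit this pair and
use $\ell=\max(1,k-M)$.

By \eqref{eq:gP} and \eqref{eq:I1}, $g_k=N+Y_{k-1}/2+o(1)$ and $q_i=Y_i+o(1)$
for $i\ge1$. With $t_{k-1}=\theta$ and \eqref{eq:t}, the recursion has at most
$2M$ stages and involves only bounded quantities. Replacing $g_k$ and $q_i$ by
their limits therefore changes each result by $o(1)$. We make this replacement
for the rest of Step~4.

In the first loop $h_i=N+\mu_iY_i$, where $\mu_{k-1}=\omega+\xi$ and, for
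$i\le k-2$,
\[
 t_i=-K_{i+1}-\mu_{i+1}L_{i+1},\qquad \mu_i=-\mu_{i+1}-t_i .
\]
As long as $|\mu_{i+1}|\le4\omega$, \eqref{eq:I2} gives
\[
 |(\mu_i-\omega)+(\mu_{i+1}-\omega)|
 \le\frac\omega{3M}+\frac{4\omega^2}M\le\frac{0.35\,\omega}M .
\]
By downward induction,
\begin{equation}\label{eq:mu}
 |\mu_i-\omega-(-1)^{k-1-i}\xi|\le0.35\,\omega,\qquad|\mu_i|\le3.35\,\omega,
\end{equation}
and $|t_i|\le2.18\,\omega$ for $i\le k-2$.

In the second loop let $U_i=Y_i\cdot u_i$. Then $U_\ell=\mu_\ell$ and, for
$i\le k-2$,
\[
 B_i=\rho_it_i-U_i,\qquad U_{i+1}=-U_i-B_iL_{i+1}.
\]
By induction $|U_i|\le3.37\,\omega$, and $|B_i|\le6\omega$ for $i\le k-2$,
because the terms $|B_iL_{i+1}|$ add up to at most
$6\omega^2\le0.02\,\omega$. Write $U=U_{k-1}$, $B=B_{k-1}=\theta-U$ and
$\nu=k-1-\ell$. Together with \eqref{eq:mu} we obtain
\begin{equation}\label{eq:U}
 |U-\xi-(-1)^\nu\omega|\le0.37\,\omega,\qquad
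 |B-\tfrac12|\le6.4\,\omega<0.02 .
\end{equation}
So $B>0$, and the new direction has the required form with
\[
 W_k=-\frac1B\Bigl(N+\mu_\ell Y_\ell+\sum_{i=\ell}^{k-2}B_iW_{i+1}\Bigr).
\]
It follows that $L_k=-U/B$, that
$K_k=\bigl(\omega-\sum_{i=\ell}^{k-2}B_iK_{i+1}\bigr)/B$, and that
\begin{equation}\label{eq:K}
 \norm{W_k}\le\frac{\sqrt\omega+3.35\,\omega+6M\omega}{0.48}<\frac12,\qquad
 |K_k-2\omega|\le\frac{12.8\,\omega^2+13(M-1)\omega^2}{0.48}
 \le\frac{0.28\,\omega}M .
\end{equation}
For the actual quantities these relations hold up to $o(1)$. This proves the
first two bounds of \eqref{eq:I2} for $j=k$ and every $\xi$.

\smallskip\noindent\emph{Step 5: the choice of $\xi$.}
Since $z_k+d_k=z_{k-1}+\sigma_{k-1}W_k$, Taylor's formula at $z_{k-1}$ and
\eqref{eq:ls} give
$D_{k-1}+D_k=-\sigma_{k-1}\,g_{k-1}\cdot W_k+O(\sigma_{k-1}^2)$. Also
$G_k=\sigma_{k-1}(\theta-g_k\cdot W_k)$. By \eqref{eq:gP}, up to $o(1)$,
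\begin{equation}\label{eq:three}
 \frac{G_{k-1}}{\sigma_{k-1}}=1-\theta,\qquad
 \frac{G_k}{\sigma_{k-1}}=\theta+K_k-\frac{L_k}2,\qquad
 \frac{D_{k-1}+D_k}{\sigma_{k-1}}=K_k+\frac{L_k}2 .
\end{equation}
Consider the continuous function
$F(\xi)=(D_k-2\omega G_k)/\sigma_{k-1}$, defined by the actual iteration. From
\eqref{eq:three} and $D_{k-1}=(2\omega+o(1))G_{k-1}$,
\begin{equation}\label{eq:F}
 F(\xi)=\kappa+\tfrac12(1+2\omega)L_k+o(1),\qquad
 \kappa=K_k-2\omega-2\omega K_k ,
\end{equation}
and $|\kappa|\le0.31\,\omega/M$ by \eqref{eq:K}. At $\xi=2\omega$,
\eqref{eq:U} gives $L_k\le-1.2\,\omega$, so $F<0$. At $\xi=-2\omega$ it gives
$L_k\ge1.2\,\omega$, so $F>0$. We choose $\xi$ with $F(\xi)=0$. This fixes
$\theta_k$ and $z_k$, and completes \eqref{eq:I1}.

For this $\xi$, \eqref{eq:F} gives $|L_k|\le0.62\,\omega/M+o(1)$, which
completes \eqref{eq:I2}. It also follows that $|U|\le0.17\,\omega$ and
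$|K_k-L_k/2-2\omega|\le0.3\,\omega$. By \eqref{eq:three},
\begin{equation}\label{eq:ratio}
 \frac{G_k}{G_{k-1}}-1=\frac{(K_k-L_k/2-2\omega)-2\xi}{1-\theta}+o(1).
\end{equation}
As $0.49\le1-\theta\le0.51$, this is at most $9\omega$ in absolute value.

Finally let $k>M$. Then $\nu=M-1$ is odd; this is the only place where the
parity of $M$ is used. Now \eqref{eq:U} and $|U|\le0.17\,\omega$ give
$\xi\ge0.46\,\omega$. The right side of \eqref{eq:ratio} is then at most
$-0.62\,\omega/0.51+o(1)\le-\omega$. This proves \eqref{eq:I3}.

All smallness requirements on $\tau$ are independent of $k$, so the induction
produces an infinite Wolfe run. By \eqref{eq:I3} and \eqref{eq:drift}, its even
and odd subsequences converge. By \eqref{eq:I1} and Step~1, the stated distance
bounds hold when $\tau$ is small.
\end{proof}

\subsection{Proof of Nonconvergence}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
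Let $\eta$ be a small absolute constant, restricted below. We work on the
events of Lemmas~\ref{lem:morse} and~\ref{lem:conc}. Let $z$ be the stationary
point of Lemma~\ref{lem:morse} and $\zeta_r=a_r^*z$. We shall verify
\eqref{eq:cond} for every $\omega\le1/400$.

We first show that $H$ has many small negative eigenvalues. The equation
$z\cdot\nabla f(z)=0$ reads $\av{|\zeta|^4}=\av{y|\zeta|^2}$. It implies
\[
 \av{|\zeta|^4}\le\av{y^2}\le3,\qquad
 \av{(2|\zeta|^2-y)^2}=\av{y^2}\le3 .
\]
Let $\bar\lambda=\av{2|\zeta|^2-y}$. By \eqref{eq:H},
Lemma~\ref{lem:conc}(iii) and the Cauchy--Schwarz inequality, the mean of
$e_j\cdot He_j$ over any orthonormal family of at least $n/3$ vectors is within
$\sqrt6\,\eta<2.5\,\eta$ of $\bar\lambda$. Apply this to the eigenvectors with
positive eigenvalues, and to those with negative eigenvalues. We find that
$|\bar\lambda|<2.5\,\eta$, and that the mean of the negative eigenvalues
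exceeds $-5\eta$. So the eigenvectors with eigenvalues in $[-10\eta,0)$ span a
subspace $V_0$ of dimension at least $n/6$. The bound on $\bar\lambda$ and
Lemma~\ref{lem:conc}(i),(ii) also give
\begin{equation}\label{eq:znorm}
 \norm z^2\le\frac{1+3.5\,\eta}{2(1-\eta)}<1 .
\end{equation}

Next we choose $V_-$. If $e$ is uniform on the unit sphere of $V_0$, then
$\E_e|a_r^*e|^6\le120\norm{a_r}^6/(\dim V_0)^3$. Average over $r$ and over a
uniformly random orthonormal triple in $V_0$. By Lemma~\ref{lem:conc}(ii), some
triple $e_1,e_2,e_3$ has $\sum_j\av{|a^*e_j|^6}$ bounded by an absolute
constant. Let $V_-$ be its span. For a unit vector $u\in V_-$ we have
$|a_r^*u|^6\le9\sum_j|a_r^*e_j|^6$. Thus there is an absolute constant
$C_0\ge1$, independent of $\eta$, such that
\[
 \av{|a^*u|^6}\le C_0,\qquad\tfrac12\le\av{|a^*u|^4}\le C_0 ,
\]
where the lower bound comes from Lemma~\ref{lem:conc}(i). Since $u\in V_0$,
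\[
 0<R(u)^2\le20\eta,\qquad
 \norm{Hu}^2\le10\eta\,|u\cdot Hu|\le10C_0\eta\,R(u)^2 .
\]
Lemma~\ref{lem:conc}(i) gives $\norm{T(u)}^2\le(1+\eta)\av{|a^*u|^6}\le2C_0$.
Therefore
\[
 \norm{S(u)}^2\le2\norm{Hu}^2+2R(u)^4\norm{T(u)}^2\le100\,C_0\eta\,R(u)^2 .
\]
On the other hand, by \eqref{eq:znorm}, \eqref{eq:Qz} and
Lemma~\ref{lem:conc}(i),
\[
 \norm{Q(u)}\ge z\cdot Q(u)\ge\tfrac14-10\eta\ge\tfrac15
\]
if $\eta\le1/200$. Hence \eqref{eq:cond} holds for all $\omega\le1/400$,
provided also that $\eta<1/(25C_0)$.

Given an even $M\ge2$, apply Lemma~\ref{lem:borsuk} with $\omega=1/(100M^2)$
and any three-dimensional $V_+$ in the positive spectral subspace. We obtain a
balanced double well $(z,v)$ with $v=R(e)e$ and $e=u+u'$. Here $\norm e\ge1$,
$-e\cdot He\le-u\cdot Hu\le10\eta$ and $\av{|a^*e|^4}\ge\norm e^4/2$. So
$\norm v^2\le20\eta$. With \eqref{eq:znorm}, this gives $\norm z+\norm v<3/4$
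for small $\eta$.

Since $c_1<1/(50M^2)=2\omega$, Theorem~\ref{thm:cycle} applies. For small
$\varepsilon$ all iterates have norm at most $3/4$, and so have distance at
least $1/4$ from $\chi$. Their gradients are bounded away from zero, because
$g_0\ne0$ and $\nabla f(z\pm v)\ne0$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:any}]
Choose any $V_-$ and $V_+$ as in Lemma~\ref{lem:borsuk}. By \eqref{eq:Qz} and
\eqref{eq:pos}, $R(u)\norm{Q(u)}$ is positive on the unit sphere of $V_-$. By
compactness, \eqref{eq:cond} holds for some $\omega\le1/(100M^2)$.
Lemma~\ref{lem:borsuk} and Theorem~\ref{thm:cycle} then give the claim for all
$c_1<2\omega$. The last assertion follows from Lemma~\ref{lem:morse}.
\end{proof}

\end{document}
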